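# The Logarithmic Horizon of Nonparametric Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** A program in a universal probabilistic programming language may draw an unbounded number of samples. Nonparametric Hamiltonian Monte Carlo (NP-HMC) is a general purpose sampler for such programs, and comes with a convergence theorem that gives no rate. This paper determines how far that theorem can be improved. For every program with bounded weights and bounded log-derivatives, $m$ iterations only reach traces of length $O(\log m)$. When the log-weight and the norm of its gradient are bounded, NP-HMC is geometrically ergodic only if the length of a trace is at most linear in its Euclidean norm, and under a mild proviso the converse holds. On the five-line program with which NP-HMC was introduced, the total variation error is exactly of order $1/\sqrt{\log m}$, for every step size and every number $L$ of leapfrog steps. The lower bound persists for a prior-preserving integrator. On the same program, a single iteration almost surely draws $\exp(\Theta(2^L))$ samples as $L$ grows.

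## 1. Introduction

A probabilistic programming system lets its user write a model as a program and leave inference to a generic engine. In a *universal* language, branching and recursion make the number of random draws vary from run to run, so the engine must explore spaces of all dimensions.

Mak, Zaiser and Ong (2021) extended Hamiltonian Monte Carlo (HMC) to this setting. Their algorithm, NP-HMC, appends coordinates whenever the simulated particle needs them. They prove that it converges to the posterior under regularity conditions, and argue that it retains HMC's ability to make distant moves that are usually accepted. The construction has since been generalised (Mak et al., 2022) and recast for lazy programs (Crăciun et al., 2026).

However, to our knowledge, no convergence rate has been published for these samplers. One might hope for a geometric rate when the weights are bounded, since Metropolis–Hastings with independent proposals from the prior then has one (Mengersen and Tweedie, 1996).

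In this paper, we show that NP-HMC is usually far slower, and we prove matching upper bounds.

- In $m$ iterations the chain only reaches traces of length $O(\log m)$. If the trace length has tail $n^{-a}$, the error is at least of order $(\log m)^{-a}$, and this order is attained (Thm. 1).
- Geometric ergodicity is characterised by a linear bound on the length of a trace in terms of its norm (Thm. 2). The geometric and Gaussian mixture benchmarks of Mak et al. both violate it.
- On their working example, accuracy $\delta$ takes $\exp(\Theta(\delta^{-2}))$ iterations for any fixed hyperparameters. Integrating the prior exactly does not remove the lower bound (Thm. 3).
- On the same example, the dimension is eventually squared, up to lower-order factors, by every leapfrog step (Thm. 4).

**Notation.** For a real sequence $q$, we write $q^{1\dots k}$ for its first $k$ coordinates. The Euclidean norm and inner product on these coordinates are $\|\cdot\|_k$ and $\langle\cdot,\cdot\rangle_k$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\gamma$ is the law of an infinite sequence of independent standard normals. Constants $c,C>0$ may change from line to line. They may depend on the program and the hyperparameters, but not on the state or on $m$.

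## 2. Tree Representable Functions and NP-HMC

A ***trace*** is an element of $\bigcup_{n\ge1}\mathbb R^n$. Given a measurable function $w\ge0$ on traces, a trace $x$ is *supported* if $w(x)>0$. The function is ***tree representable*** if no supported trace has a supported proper prefix.

For a sequence $q$, let $T(q)$ be the length of its supported prefix, or $\infty$ if it has none. Define the *weight* and the *force*
$$W(q)=w(q^{1\dots T(q)}),\qquad F(q)=\nabla\log w(q^{1\dots T(q)}).$$
The force is padded with zeros, and is zero where the gradient does not exist.

**Assumption.** As in Mak et al. (2021), $w$ is tree representable and almost everywhere continuously differentiable, $T<\infty$ holds $\gamma$-almost surely, and $Z=\int W\,\mathrm d\gamma<\infty$.

The posterior is $\nu=W\gamma/Z$. We also write $\nu$ for the induced law of the supported prefix.

**Example (Working).** The following program is Listing 1 of Mak et al. (2021).

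```python
q = sample(normal(0, 1))
sum = 0
while sum < q:
  sum += sample(normal(0, 1))
observe(sum, normal(q, 1))
```

We change the sign of every coordinate but the first, which preserves $\gamma$ and commutes with the algorithm. Then $T$ is the first $k\ge1$ with $q_1+\dots+q_k\le0$. In terms of the *overshoot* $o=-(q_1+\dots+q_T)$,
$$W=\varphi(o),\qquad F=o\,\mathbf 1_{[1,T]},$$
where $\mathbf 1_{[1,T]}$ has ones in its first $T$ coordinates and zeros elsewhere.

**The algorithm.** Fix a step size $\epsilon>0$ and a number of steps $L\ge1$. From the current trace $x$, one iteration proceeds as follows.

1. Append independent standard normals to $x$ to obtain $q=q^{(0)}$, and draw $p\sim\gamma$.
2. Run the leapfrog integrator. With $c_0=\frac12$ and $c_l=1$ for $l\ge1$, its states for $j\ge1$ are
$$q^{(j)}=q+j\epsilon p+\epsilon^2\sum_{l<j}c_l(j-l)F(q^{(l)}),\qquad p^{(j)}=p+\epsilon\sum_{l<j}c_lF(q^{(l)})+\tfrac\epsilon2F(q^{(j)}).\tag{1}$$
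Put $T_j=T(q^{(j)})$. The dimension reached after $j$ steps is $N_j=\max_{l\le j}T_l$.
3. Move to the supported prefix of $q^{(L)}$ with probability
$$\alpha=\min\Big(1,\frac{W(q^{(L)})}{W(q)}e^{-\Delta}\Big),\qquad \Delta=\tfrac12\Big(\|q^{(L)}\|_{N_L}^2+\|p^{(L)}\|_{N_L}^2-\|q\|_{N_L}^2-\|p\|_{N_L}^2\Big).$$
Otherwise stay at $x$.

The subroutine `extend` of Mak et al. draws $(q_i,p_i)$ only when coordinate $i$ is first needed. If this happens after $j$ position steps, it places that coordinate at $q_i+j\epsilon p_i$. Drawing all pairs in advance gives the same chain.

**Remark.** (i) If `extend` does not return, that is, if some $T_j=\infty$, we count the iteration as a rejection. This almost never happens in our examples.

(ii) We also allow $L$ to be drawn afresh in each iteration from a fixed law with finite support. Estimates are then made conditionally on $L$. We write $\tau$ for the largest value of $\epsilon L$.

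(iii) We study the algorithm for which Mak et al. prove correctness. Their experiments use a variant, NP-DHMC with trimming, about which we make no claim.

## 3. Convergence

Let $P$ be the transition kernel. The error after $m$ iterations, and its average over the starting point, are
$$d_x(m)=\sup_A|P^m(x,A)-\nu(A)|,\qquad d(m)=\int d_x(m)\,\nu(\mathrm dx).$$
We say that a bound holds ***eventually*** if, for $\nu$-almost every $x$, it holds for all sufficiently large $m$. A lower bound on $d_x(m)$ that holds eventually also holds for $d(m)$, for large $m$, up to a factor $\frac12$.

We outline the arguments here. Full proofs are in the appendix.

**The horizon.** Without a force, each coordinate of the proposal has variance $1+\epsilon^2L^2$ under the prior. A bounded force cannot hide the resulting surplus of large coordinates. In stationarity, however, both the input and the output of an iteration must look typical. So an accepted move that involves $n$ coordinates has probability at most $Ce^{-cn}$.

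**Theorem 1.** *Let $w$ be bounded.*

*(a) Suppose that $F_i\ge-M$ for all $i$. Then eventually, the chain started at $x$ visits a trace longer than $C\log m$ within $m$ iterations with probability at most $1/m$, and*
$$d_x(m)\ge\nu(T>C\log m)-1/m.$$

*(b) Suppose that $|F_i|\le M$ for all $i$, and that $L=1$ has positive probability. Then*
$$d(m)\le4\,\nu(T>c\log m)+Cm^{-c}.$$

The bound $|F_i|\le M$ is condition (C3) of Mak et al., in the form used in their proof. Under the hypotheses of (b), every program with $\nu(T>n)=\Theta(n^{-a})$ has $d(m)=\Theta((\log m)^{-a})$.

No rate at all follows from their conditions (C1)–(C4). A program without observations, whose first draw selects the number of further draws, satisfies them and can have an arbitrarily heavy tail.

**Geometric ergodicity.** The chain is *geometrically ergodic* if there is $\lambda<1$ such that $\sup_m\lambda^{-m}d_x(m)<\infty$ for $\nu$-almost every $x$.

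At a trace $x$, the energy error $\Delta$ has mean of order $T(x)$ and fluctuations of order $(T(x)+\|x\|^2)^{1/2}$. Acceptance is therefore exponentially unlikely in
$$h(x)=\frac{T(x)^2}{T(x)+\|x\|^2}.$$
This function is essentially bounded exactly when
$$T(x)\le C(1+\|x\|)\quad\text{for $\nu$-almost every }x.\tag{Lin}$$

To show that (Lin) is sufficient, we need a Lyapunov function that ignores the coordinates appended by `extend`. We use the distance of the trace from a large cube.

**Theorem 2.** *Suppose that $1/B\le w\le B$ on the support of $w$, and that $\|F\|\le M$.*

*(a) Eventually $d_x(m)\ge\frac12\nu(h>C\log m)$. If (Lin) fails, then NP-HMC is not geometrically ergodic, for any $\epsilon$ and $L$.*

*(b) If (Lin) holds, then NP-HMC is geometrically ergodic, provided that either $L=1$ has positive probability, or the support of $w$ contains a closed ball of positive radius at least $2M\tau^2$ on which $F$ is Lipschitz.*

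If $w$ is smooth and positive on some ball, the proviso holds for all small step sizes. This is the regime of the convergence theorem of Mak et al., and in it (Lin) is necessary and sufficient. The condition is severe, as it forces $\nu(T>n)\le Ce^{-cn^2}$ (App. C.2).

## 4. The Working Example

**Rate of convergence.** The working example has a nonnegative force and $\nu(T>n)=\Theta(n^{-1/2})$, so Thm. 1(a) gives a lower bound. For the upper bound, we find an open cone of initial states on which the integrator is linear and nondegenerate.

The proof of Thm. 1(a) suggests a repair. One can replace the position step by the rotation
$$(q,p)\mapsto(q\cos\epsilon+p\sin\epsilon,\ p\cos\epsilon-q\sin\epsilon),$$
which preserves the prior. We call this the ***rotating variant***. Its integrator is that of Beskos et al. (2011), and LazyHMC (Crăciun et al., 2026) likewise acts by a rotation on unvisited coordinates.

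The repair fails because of the force, which shifts all $T$ coordinates in the same direction and so makes their mean atypical.

**Theorem 3.** *Consider the working example.*

*(a) For every $\epsilon>0$ and every $L$, NP-HMC has $d(m)=\Theta(1/\sqrt{\log m})$. Moreover, eventually $d_x(m)\ge c/\sqrt{\log m}$.*

*(b) If $\tau<\pi$, the rotating variant also satisfies $d_x(m)\ge c/\sqrt{\log m}$ eventually.*

**Cost of an iteration.** Mak et al. (2021, App. B.3) note that `extend` adds only a constant factor to the cost of running the program. But the integrator decides on which inputs the program is run.

A momentum step at a trace of length $n$ raises the walk $q_1+\dots+q_n$ by order $n$. The walk then needs order $n^2$ fresh steps to return to zero, and the next momentum step acts on all of them. This cascade almost surely starts and never stops.

**Theorem 4.** *Run the integrator (1) on the working example with any $\epsilon>0$. For $\nu$-almost every initial trace, almost surely,*
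$$\lim_{L\to\infty}2^{-L}\log N_L\quad\text{exists and lies in }(0,\infty).$$

The limit is random. Since the statement is almost sure, the cost is not an effect of rare long runs.

## 5. Benchmarks

We apply Thm. 2 to two benchmark models of Mak et al. (2021). As in their App. A, each draw is obtained from a standard normal by an inverse distribution function.

**Geometric distribution.** This program stops at the first $i$ with $\Phi(q_i)<0.2$, and has $W=1$ and $F=0$. The traces in $[0,1]^{n-1}\times[-2,-1]$ are supported, have mass at least $e^{-Cn}$, and satisfy $h\ge n/5$. Hence eventually $d_x(m)\ge m^{-C}$, for all $\epsilon$ and $L$. If $L=1$ has positive probability, Thm. 1(b) gives $d(m)\le Cm^{-c}$, so the convergence is polynomial.

**Gaussian mixture model.** This program draws $K\sim1+\mathrm{Poisson}(10)$ from a first coordinate $z$, and then $K$ means uniformly from $[0,100]^3$. It scores fixed data under the equally weighted Gaussian mixture with these means.

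The means lie in a compact set, so the weight is bounded above and below. Each of the $3K$ components of $F$ that belong to the means is $O(1/K)$, so $\|F\|$ is bounded.

For large $k$, on $\{K=k\}$ we have $T=3k+1$ and $\Phi(-z)\ge e^{-Ck\log k}$, whence $z^2=O(k\log k)$. Restricting the other coordinates to $[-1,1]$ shows that (Lin) fails. Thus no choice of $\epsilon$ and $L$ gives geometric ergodicity.

If the prior is changed to $K=1+\lfloor|z|\rfloor$, then (Lin) holds, and NP-HMC is geometrically ergodic for all small step sizes.

## 6. Related Work and Conclusion

Convergence of trace-based Metropolis–Hastings was proved by Borgström et al. (2016), and convergence of NP-HMC by Mak et al. (2021), who build on Cancès et al. (2007). Both results are qualitative. The closest work on rates that we know of is that of Qin (2023), who derives geometric ergodicity of trans-dimensional chains on finitely many models from that of their within-model moves. Thm. 2 identifies what more NP-HMC needs when there are infinitely many. Geometric ergodicity of HMC in fixed dimension is studied by Livingstone et al. (2019) and Durmus et al. (2020).

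It is known that random-walk proposals, which do not preserve a Gaussian prior, degenerate as the dimension grows (Roberts et al., 1997; Hairer et al., 2014). That mechanism underlies Thms. 1 and 2(a). Those works compare chains of different fixed dimensions, whereas here a single chain changes its dimension along a trajectory driven by a discontinuous force.

Deducing slow convergence from high rejection probabilities goes back at least to Roberts and Tweedie (1996), and Brown and Jones (2022) give quantitative versions. The failure of the leapfrog integrator to account for jumps in the density motivated the samplers of Afshar and Domke (2015) and Nishimura et al. (2020). Thms. 3(b) and 4 measure its effect when the jumps come from a stopping time.

### Conclusion

We have shown that NP-HMC explores only logarithmically many dimensions, characterised when it is geometrically ergodic, and found its exact rate and the growth of its cost on its original example. Our bounds hold the hyperparameters fixed as $m$ grows. They leave open what can be achieved by step sizes that shrink with the dimension, or by integrators that account for discontinuities.

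## References

- Afshar, H. M. and Domke, J. Reflection, refraction, and Hamiltonian Monte Carlo. *NeurIPS*, 2015.
- Beskos, A., Pinski, F. J., Sanz-Serna, J. M. and Stuart, A. M. Hybrid Monte Carlo on Hilbert spaces. *Stoch. Process. Appl.*, 2011.
- Borgström, J., Dal Lago, U., Gordon, A. D. and Szymczak, M. A lambda-calculus foundation for universal probabilistic programming. *ICFP*, 2016.
- Brown, A. and Jones, G. L. Lower bounds on the rate of convergence for accept-reject-based Markov chains in Wasserstein and total variation distances. arXiv:2212.05955, 2022.
- Cancès, E., Legoll, F. and Stoltz, G. Theoretical and numerical comparison of some sampling methods for molecular dynamics. *ESAIM: M2AN*, 2007.
- Crăciun, M.-N., Ong, C.-H. L., Schrijvers, T. and Staton, S. LazyHMC: Hamiltonian Monte Carlo simulation for lazy, infinite dimensional probabilistic programs. *ICFP*, 2026. arXiv:2608.08588.
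- Durmus, A., Moulines, É. and Saksman, E. Irreducibility and geometric ergodicity of Hamiltonian Monte Carlo. *Ann. Statist.*, 2020.
- Feller, W. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.
- Hairer, M. and Mattingly, J. C. Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.
- Hairer, M., Stuart, A. M. and Vollmer, S. J. Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions. *Ann. Appl. Probab.*, 2014.
- Livingstone, S., Betancourt, M., Byrne, S. and Girolami, M. On the geometric ergodicity of Hamiltonian Monte Carlo. *Bernoulli*, 2019.
- Mak, C., Zaiser, F. and Ong, L. Nonparametric Hamiltonian Monte Carlo. *ICML*, 2021. arXiv:2106.10238.
- Mak, C., Zaiser, F. and Ong, L. Nonparametric involutive Markov chain Monte Carlo. *ICML*, 2022. arXiv:2211.01100.
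- Mengersen, K. L. and Tweedie, R. L. Rates of convergence of the Hastings and Metropolis algorithms. *Ann. Statist.*, 1996.
- Nishimura, A., Dunson, D. B. and Lu, J. Discontinuous Hamiltonian Monte Carlo for discrete parameters and discontinuous likelihoods. *Biometrika*, 2020.
- Qin, Q. Geometric ergodicity of trans-dimensional Markov chain Monte Carlo algorithms. arXiv:2308.00139, 2023.
- Roberts, G. O., Gelman, A. and Gilks, W. R. Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.*, 1997.
- Roberts, G. O. and Tweedie, R. L. Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. *Biometrika*, 1996.

# Appendix

## A. General Properties of the Chain

Call $(q,p)$ the *input* of an iteration. On rejection, the *output* equals the input. On acceptance, it is the input with its first $N_L$ pairs replaced by those of $(q^{(L)},-p^{(L)})$. Part (i) of the next lemma follows the argument of Mak et al. (2021, App. C).

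**Lemma 5.** *Let the input have law $\nu\otimes\gamma$.*

*(i) The output has law $\nu\otimes\gamma$. In particular, $\nu$ is invariant for $P$. The same holds for the rotating variant.*

*(ii) If $E\subseteq\mathbb R^k$ is Lebesgue-null, then with probability zero $q^{(j)}$ is defined and has its first $k$ coordinates in $E$.*

*Proof.* On $\mathbb R^n$, set the force to zero at vectors without a supported prefix. Let $\Psi_n$ consist of $L$ steps of the $n$-dimensional integrator, followed by a momentum flip. It is an involution. It preserves Lebesgue measure, being composed of shears and orthogonal maps.

The event $\{N_L=n\}$ depends only on the first $n$ pairs. It says that all $L+1$ positions of the $n$-dimensional trajectory have a supported prefix, and that one such prefix has length $n$. The reversed trajectory visits the same positions, so $\Psi_n$ preserves this event. On it, $\alpha$ is the Metropolis acceptance probability for $\Psi_n$, and detailed balance holds. Summing over $n$ gives (i).

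For (ii), take $n\ge k$. On $\{N_{j-1}\le n\}$, the first $n$ coordinates of $q^{(j)}$ are computed by the $n$-dimensional integrator, under which null sets have null preimages. Take the union over $n$. ∎

Let $(X_i)$ denote the chain. Put $Q(A)=\Pr_\nu(X_0\notin A,X_1\in A)$, which by stationarity equals $\Pr_\nu(X_0\in A,X_1\notin A)$.

**Lemma 6.** *Let $A_1,A_2,\dots$ be measurable sets such that each trace lies in finitely many of them. Eventually, the chain started at $x$ visits $A_m$ within $m$ iterations with probability at most $m^3Q(A_m)$. Hence eventually*
$$d_x(m)\ge\nu(A_m)-m^3Q(A_m).$$

*Proof.* Let $f_m(x)$ be this probability if $x\notin A_m$, and $0$ otherwise. A union bound gives $\int f_m\,\mathrm d\nu\le mQ(A_m)$. So $\nu(f_m>m^3Q(A_m))\le m^{-2}$, and the Borel–Cantelli lemma applies. ∎

For upper bounds, put $\mathcal E(x)=T(x)+\|x\|^2+\|F(x)\|^2$ and consider the following property.

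> **(Min)** There is $C$ such that, for each real $n\ge1$, some probability measure $\mu_n$ satisfies $P(x,\cdot)\ge e^{-Cn}\mu_n$ whenever $\mathcal E(x)\le n$.

**Lemma 7.** *If (Min) holds, then $d(m)\le4\nu(\mathcal E>c\log m)+e^{-\sqrt m/2}$ for large $m$.*

*Proof.* Take $n=(\log m)/(2C)$. Start two copies of the chain independently from $\nu$. Couple them in the standard way, so that they merge with probability $m^{-1/2}$ at each step at which both lie in $\{\mathcal E\le n\}$. Then $d(m)$ is at most the probability that they have not merged by time $m$.

Each copy is stationary. So the expected number of times $i<m$ at which some copy has $\mathcal E>n$ is at most $2m\,\nu(\mathcal E>n)$. By Markov's inequality, there are at least $m/2$ opportunities to merge, except with probability $4\nu(\mathcal E>n)$. The first $\lceil m/2\rceil$ of them all fail with probability at most $(1-m^{-1/2})^{m/2}$. ∎

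**Lemma 8.** *If $w$ is bounded and $L=1$ has positive probability, then (Min) holds.*

*Proof.* Choose $k$ and a bounded set $S\subseteq\mathbb R^k$ of positive measure on which $w\ge c$ and $\|F\|\le C$. Let $\mathcal E(x)\le n$ and $N=\max(k,T(x))$. Condition on $L=1$ and on $|q_i|\le1$ for $T(x)<i\le k$. This event has probability at least $c$.

Given $q$, the first $N$ coordinates of $q^{(1)}$ are Gaussian with covariance $\epsilon^2I$ and a mean of squared norm at most $Cn$. Their density on $S\times[-1,1]^{N-k}$ is therefore at least $e^{-Cn}$.

On that set $N_1=N$, and $\|q^{(1)}\|_N^2+\|p^{(1)}\|_N^2\le Cn$. So $\Delta\le Cn$ and $\alpha\ge e^{-Cn}$. Take $\mu_n$ uniform on $S$. ∎

## B. Proof of Theorem 1

**Lemma 9.** *Let $w\le B$ and $F_i\ge-M$ for all $i$. In stationarity, the probability that a proposal is accepted and has $N_L\ge n$ is at most $Ce^{-cn}$.*

*Proof.* Since $\sum_{l<L}c_l(L-l)=L^2/2$, equation (1) gives
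$$q^{(L)}_i\ge\zeta_i-b,\qquad\text{where }\zeta_i=q_i+\epsilon Lp_i\text{ and }b=M\tau^2/2.$$
Under $\gamma\otimes\gamma$, the $\zeta_i$ are independent centred normals with standard deviation at least $\sigma=\sqrt{1+\epsilon^2}>1$. Choose $R>0$ with $(R+b)/\sigma<R$. Put
$$a_0=\Phi(-R),\qquad a_1=\Phi(-(R+b)/\sigma),\qquad a=(a_0+a_1)/2,$$
so that $a_0<a<a_1$.

Suppose that the proposal is accepted and $N_L\ge n$. The output position then agrees with $q^{(L)}$ on the first $n$ coordinates. Hence one of the following holds:

- in the input, at most $an$ indices $i\le n$ have $\zeta_i\ge R+b$;
- in the output, more than $an$ of the first $n$ position coordinates are at least $R$.

By Hoeffding's inequality, each condition defines a set of $\gamma\otimes\gamma$-measure at most $e^{-n(a_1-a_0)^2/2}$. By Lem. 5, both the input and the output have law $\nu\otimes\gamma\le(B/Z)\,\gamma\otimes\gamma$. ∎

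*Proof of Thm. 1.* (a) Let $A_m=\{T>C\log m\}$. If $C$ is large enough, Lem. 9 gives $Q(A_m)\le m^{-4}$ for large $m$. Apply Lem. 6.

(b) Here $\mathcal E\le(1+M^2)T+\|x\|^2$. So for each integer $k$,
$$\nu\big(\mathcal E>(3+M^2)k\big)\le\nu(T>k)+\tfrac BZ\,\gamma(\|q\|_k^2>2k)\le\nu(T>k)+Ce^{-ck}.$$
Apply Lem. 8 and Lem. 7. ∎

## C. Proof of Theorem 2

Fix the current trace $x$. Put $n=T(x)$, $r=1+\|x\|$, $t=\epsilon L$ and $N=N_L$. For $j\ge n$, let
$$\Gamma_j=\|p\|_j+\Big(\sum_{n<i\le j}q_i^2\Big)^{1/2}.$$
When $N<\infty$, equation (1) gives $q^{(L)}=q+tp+u$ and $p^{(L)}=p+v$, with $\|u\|\le Mt^2/2$ and $\|v\|\le Mt$. Expanding the squares,
$$\Big|\Delta-t\langle q,p\rangle_N-\tfrac{t^2}2\|p\|_N^2\Big|\le C(r+\Gamma_N).\tag{2}$$

### C.1. Necessity

**Lemma 10.** *The acceptance probability at $x$ is at most $Ce^{-ch(x)}$.*

*Proof.* Apply the inequality $Cy\le t^2y^2/8+2C^2/t^2$ to the two summands of $\Gamma_N$ in (2). This gives
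$$\Delta\ge t\langle x,p\rangle_n+\tfrac{3t^2}8\|p\|_n^2-Cr+\sum_{n<i\le N}\xi_i,\qquad \xi_i=tq_ip_i+\tfrac{3t^2}8p_i^2-\tfrac{t^2}8q_i^2 .$$

The $\xi_i$ are independent and identically distributed, with mean $t^2/4>0$ and exponential moments near zero. So there is $\theta_0\in(0,1]$ with $\mathbb Ee^{-\theta\xi_i}\le1$ for all $\theta\in[0,\theta_0]$. For such $\theta$, the process $\exp(-\theta\sum_{n<i\le j}\xi_i)$ is a nonnegative supermartingale in $j\ge n$, for the filtration generated by the pairs $(q_i,p_i)$. The dimension $N$ is a stopping time for this filtration.

Also $\alpha\le\min(1,B^2e^{-\Delta})\le B^2e^{-\theta\Delta}$, and $\alpha=0$ if $N=\infty$. Optional stopping and a Gaussian integral give
$$\mathbb E\alpha\le B^2e^{C\theta r}\big(1+\tfrac34\theta t^2\big)^{-n/2}e^{\theta^2t^2\|x\|^2/2}\le C\exp\big(-c\theta n+C\theta^2\|x\|^2\big).$$
Take $\theta=c'n/(n+\|x\|^2)$ for a small constant $c'$. ∎

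*Proof of Thm. 2(a).* Let $A_m=\{h>C\log m\}$. If $C$ is large enough, Lem. 10 gives $Q(A_m)\le\nu(A_m)/(2m^3)$ for large $m$. Lem. 6 then gives the lower bound.

If (Lin) fails, Lem. 10 shows that $\operatorname{ess\,sup}_xP(x,\{x\})=1$. A chain with this property, whose invariant law is not a point mass, is not geometrically ergodic (Roberts and Tweedie, 1996, Prop. 5.1). ∎

### C.2. Sufficiency

Assume (Lin), and put $\Lambda=\sup_{j\ge n}(\Gamma_j-4\sqrt j)_+$. The variable $\Gamma_j$ is a $\sqrt2$-Lipschitz function of independent standard normals, with mean at most $2\sqrt j$. Gaussian concentration gives, for $s\ge0$,
$$\Pr(\Lambda>s)\le\sum_{j\ge1}e^{-(2\sqrt j+s)^2/4}\le e^{-s^2/4}.\tag{3}$$

**Lemma 11.** *For $\nu$-almost every $x$, almost surely,*
$$N\le C_1(r+\Lambda),\qquad\Gamma_N\le C(\sqrt r+\Lambda),\qquad\Delta\le t\langle x,p\rangle_n+C_2(r+\Lambda^2).$$

*Proof.* We first claim that almost every $y\in\mathbb R^j$ without a supported proper prefix satisfies
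$$j\le C(1+\|y\|).\tag{4}$$
By Fubini's theorem, for almost every such $y$, appending $\gamma$-almost any sequence $z$ gives a supported prefix of finite length $T\ge j$ that satisfies (Lin). As in (3), with positive probability $\|z\|_l\le4\sqrt l+4$ for all $l$. For such $z$ we get $T\le C(5+\|y\|+4\sqrt T)$, which implies (4).

Now let $j$ be finite with $n\le j\le N$, and let $l$ be the first time with $T_l\ge j$. By Lem. 5(ii), for almost every $x$, (4) almost surely applies to the first $j$ coordinates of $q^{(l)}$. By (1),
$$j\le C(r+\Gamma_j)\le C(r+4\sqrt j+\Lambda).$$
Hence $j\le C_1(r+\Lambda)$. This proves the first bound, and in particular $N<\infty$. The second follows from $\Gamma_N\le4\sqrt N+\Lambda$, and the third from (2). ∎

Inequality (4) also gives $\nu(T\ge j)\le C\gamma(\|q\|_j\ge j/C-1)\le Ce^{-cj^2}$, as stated in Sec. 3.

For $K>0$ and a finite vector $y$, let $\rho(y)^2=\sum_i(|y_i|-K)_+^2$. The function $\rho$ is 1-Lipschitz, and does not increase when coordinates are dropped. By (Lin), for almost every $x$,
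$$r-1-CK\sqrt r\le\rho(x)\le r.\tag{5}$$

**Lemma 12 (Drift).** *For a suitable $K$, the function $V=e^\rho$ satisfies $PV\le\lambda V+C$ almost everywhere, for some $\lambda<1$.*

*Proof.* Let $x'$ be the proposed trace and $D=\rho(x')-\rho(x)$. Then
$$PV(x)/V(x)-1=\mathbb E[\alpha(e^D-1)].$$
Comparing the first $N$ coordinates of $q^{(L)}$ with $x$ padded by zeros gives $D\le C(1+\Gamma_N)$. By Lem. 11 and (3), $\mathbb Ee^{2D}\le e^{C\sqrt r}$. So $PV$ is bounded when $r$ is bounded. It remains to show that $\mathbb E[\alpha(e^D-1)]\le-c$ for large $r$.

*Downhill moves.* The variable $\langle x,p\rangle_n$ is a centred normal with standard deviation $r-1$. By Lem. 11, $\Delta\le-r$ holds whenever $\Lambda\le\sqrt r$ and $t\langle x,p\rangle_n\le-(2C_2+1)r$. Hence $\Pr(\Delta\le-r)\ge\kappa$ for large $r$, where $\kappa>0$ does not depend on $K$. Fix $\delta\in(0,\frac12)$ with
$$e^{2\delta}-1<\kappa(1-e^{-1/2}).$$

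*Comparing $D$ with $\Delta$.* The function $\psi(s)=s^2-(|s|-K)_+^2$ is convex, and $|\psi'|\le2K$. Thus
$$\psi(q_i^{(L)})\ge\psi(q_i)+\psi'(q_i)(tp_i+u_i).$$
Sum this over $i\le N$, and use $\|q^{(L)}\|_N^2-\|q\|_N^2\le2\Delta+C\|p\|_N$. The result is
$$\rho(x')^2-\rho(x)^2\le2\Delta+\sum_{n<i\le N}(|q_i|-K)_+^2+t\Big|\sum_{i\le N}\psi'(q_i)p_i\Big|+C\|p\|_N+CK\sqrt N.\tag{6}$$

Choose $K$ so that $2C_1\,\mathbb E(|\zeta|-K)_+^2\le\delta/6$ for a standard normal $\zeta$. Put $k=\lfloor2C_1r\rfloor$. Let $G$ be the event that
$$\Lambda\le\sqrt r,\qquad\sum_{n<i\le k}(|q_i|-K)_+^2\le\frac{\delta r}3,\qquad\max_{j\le k}\,t\Big|\sum_{i\le j}\psi'(q_i)p_i\Big|\le\frac{\delta r}3 .$$
Each condition fails with probability at most $Ce^{-cr}$. For the first this is (3), and for the second it is Chernoff's bound. For the third it is the maximal inequality for a Gaussian martingale, whose variance given $q$ is at most $4K^2k$.

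On $G$ we have $N\le k$, and the last two terms of (6) are $O(\sqrt r)$. So for large $r$, the right-hand side of (6) is at most $2\Delta+\delta r$, and $\rho(x)\ge r/2$ by (5). Therefore, on $G$,
$$D\le\frac{\rho(x')^2-\rho(x)^2}{2\rho(x)}\le\frac\Delta{\rho(x)}+\delta.$$

*Conclusion.* For large $r$, there are three cases on $G$.

- If $\Delta\le-r$, then $\alpha=1$ and $D\le-\frac12$.
- If $-r<\Delta\le\sqrt r$, then $D\le2\delta$.
- If $\Delta>\sqrt r$, then $\alpha e^D\le B^2e^{\delta-\sqrt r/2}$.

Outside $G$, the Cauchy–Schwarz inequality gives $\mathbb E[e^D;G^c]\le Ce^{C\sqrt r-cr}$. Altogether, uniformly in $x$ as $r\to\infty$,
$$\mathbb E[\alpha(e^D-1)]\le-\kappa(1-e^{-1/2})+e^{2\delta}-1+o(1),$$
and the limit of the right-hand side is negative. ∎

**Lemma 13.** *Under the proviso of Thm. 2(b), for each $r_0$ there are $\eta>0$ and a probability measure $\mu$ such that $P^2(x,\cdot)\ge\eta\mu$ for almost every $x$ with $\|x\|\le r_0$.*

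*Proof.* Constants in this proof may depend on $r_0$. By (Lin), $\mathcal E$ is essentially bounded on $\{\|x\|\le r_0\}$. So Lem. 8 settles the case in which $L=1$ has positive probability.

Otherwise, let $\mathbb B'\subseteq\mathbb R^k$ be the given ball. Write its radius as $2s$, so that $s\ge M\tau^2$. Let $\mathbb B$ be the concentric ball of radius $s$.

*Reaching $\mathbb B$.* With probability at least $c$, the first $k$ coordinates of $q+tp$ are within $s/2$ of the centre. The proposed trace then lies in $\mathbb B$, because $\|u\|\le s/2$. By (3), we may also require $\Lambda\le C$ at the cost of halving this probability. Then $\Delta\le C$ by Lem. 11. Hence $P(x,\mathbb B)\ge c$.

*Spreading over $\mathbb B$.* We adapt the Lipschitz-surjection argument of Cancès et al. (2007). Let $x\in\mathbb B$. Extend $F$ from $\mathbb B'$ to $\mathbb R^k$ by composing it with the projection onto $\mathbb B'$. For this force, the map $p\mapsto q^{(L)}=x+tp+u(p)$ is Lipschitz, uniformly in $x$. It is onto by Brouwer's theorem, since $u$ is bounded and continuous.

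A trajectory that ends at $y\in\mathbb B$ stays within $M\tau^2$ of the segment $[x,y]$. It therefore lies in $\mathbb B'$, and is a trajectory of NP-HMC with $N=k$ and $\|p\|_k\le C$.

A Lipschitz map increases volume by at most a constant factor. So the momenta that lead to a measurable set $A\subseteq\mathbb B$ have volume at least $c\,\mathrm{Leb}(A)$. Their density and acceptance probability are bounded below. Thus $P(x,A)\ge c\,\mathrm{Leb}(A)$. ∎

*Proof of Thm. 2(b).* Discard the exceptional null sets, together with all states from which they can be reached with positive probability. By invariance of $\nu$, this leaves an absorbing set of full measure.

We use Harris' theorem (Hairer and Mattingly, 2011). If a kernel $\tilde P$ satisfies $\tilde PV\le\lambda V+C$ with $\lambda<1$, and on each sublevel set of $V$ the measures $\tilde P(x,\cdot)$ have a common nonzero lower bound, then $\tilde P$ is geometrically ergodic. By Lem. 12, Lem. 13 and (5), this applies to $P^2$. Since $d_x(m)$ is nonincreasing in $m$, the claim follows. ∎

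## D. The Working Example

### D.1. Random Walk Estimates

Let $(S_k)$ be a walk with standard normal steps and $S_0=a\ge0$. Let $R_a=\min\{k\ge1:S_k\le0\}$ and $O_a=-S_{R_a}$. Sparre Andersen's theorem (Feller, 1971, Ch. XII) gives
$$\Pr(R_0>n)=\binom{2n}n4^{-n}=\Theta(n^{-1/2}).$$
The following estimates are standard, and we include a proof for completeness.

**Lemma 14.** *Uniformly in $a\ge0$ and $s>0$:*

*(i) $\Pr(R_a\le s)\le s/a^2$ and $\Pr(R_a>s)\le C(1+a)/\sqrt s$.*

*(ii) The density of $O_a$ at $s$ is at most $Ce^{-s^2/2}$, and $\Pr(1\le O_a\le2)\ge c$.*

*Proof.* (i) The first bound is Kolmogorov's inequality. For the second, let $k=\max(1,\lceil a^2\rceil)$ and start the walk at $0$. The events $\{R_0>k\}$ and $\{S_k\ge a\}$ are increasing in the steps, so they are positively correlated by Harris' inequality. The Markov property then gives
$$\Pr(R_0>k+\lfloor s\rfloor)\ge\Pr(R_0>k)\,\Phi(-1)\,\Pr(R_a>s).$$
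Now apply Sparre Andersen's theorem.

(ii) Let $g$ be the expected occupation measure of $S_0,\dots,S_{R_a-1}$. Let $k\ge1$ be an integer. From any point of $[0,k]$, the walk is stopped within $k^2$ steps with probability at least $\Phi(-1)$. Hence $g([0,k])\le k^2/\Phi(-1)$. The density of $O_a$ at $s$ is
$$\int\varphi(s+y)\,g(\mathrm dy)\le e^{-s^2/2}\int\varphi(y)\,g(\mathrm dy)\le Ce^{-s^2/2}.$$
Finally, $\int\Phi(-y)\,g(\mathrm dy)=1$, and for some absolute constant $k$ the range $y>k$ contributes at most $\frac12$. So $g([0,k])\ge\frac12$, and the density is at least $\varphi(k+2)/2$ on $[1,2]$. ∎

Under $\gamma$, the pair $(T,o)$ has the law of $(R_0,O_0)$. By the Markov property at time $\lfloor s\rfloor$ and Lem. 14(ii),
$$\gamma(T>s,\ o\ge j)\le Cs^{-1/2}e^{-j^2/2}\qquad(s>0,\ j\ge0).$$
Take $s=n/(1+(j+1)^2)$ and sum over integers $j\ge0$. This gives $\gamma(T(1+o^2)>n)\le Cn^{-1/2}$.

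We have $\mathcal E=T(1+o^2)+\|x\|^2$, the weight $W$ is bounded, and $\gamma(\|q\|_n^2>2n)\le e^{-cn}$. This proves the first of the bounds
$$\nu(\mathcal E>3n)\le Cn^{-1/2},\qquad\nu(T>n,\ o\ge1)\ge cn^{-1/2}.\tag{7}$$
The second follows from the Markov property at time $n$ and Lem. 14(ii), since $W\ge\varphi(2)$ when $o\le2$.

### D.2. Proof of Theorem 3

**Lemma 15.** *The working example satisfies (Min) for every $\epsilon$ and $L$.*

*Proof.* It suffices to treat a fixed $L$. Let $\tilde p=p+\frac\epsilon2F(q)$. Once the lengths $T_j=k_j$ for $j\ge1$ are prescribed, the trajectory is linear in $(q,\tilde p)$. With $e_j=\mathbf 1_{[1,k_j]}$, it is given by
$$q^{(1)}=q+\epsilon\tilde p,\qquad 2q^{(j)}-q^{(j-1)}-q^{(j+1)}=\epsilon^2\langle e_j,q^{(j)}\rangle e_j.\tag{8}$$

*Nondegeneracy.* Suppose that every $k_j>4/\epsilon^2$, and work in $\mathbb R^k$ with $k\ge\max_jk_j$. We claim that for $q=0$, the linear map $\tilde p\mapsto q^{(J)}$ defined by (8) is invertible for each $J\ge1$.

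This is clear for $J=1$. For $J>1$, suppose that $q^{(J)}=0$. For $0<j<J$, put $g_j=\langle e_j,q^{(j)}\rangle$, and let $f=(g_je_j)_j$. Let $\mathcal D$ be the tridiagonal matrix with rows $(-1,2,-1)$, acting on the index $j$. Its eigenvalues lie in $(0,4)$. By (8), $(q^{(j)})_j=\epsilon^2\mathcal D^{-1}f$. So
$$\sum_jg_j^2=\epsilon^2\langle f,\mathcal D^{-1}f\rangle\ge\frac{\epsilon^2}4\sum_jk_jg_j^2 .$$
Hence all $g_j$ vanish, and so do $q^{(1)}$ and $\tilde p$.

*An open cone.* Run the true dynamics from $q=0$, with $\tilde p\sim\gamma$ conditioned on its first $\lceil4/\epsilon^2\rceil$ coordinates being positive. The force is nonnegative, so these coordinates of $q^{(j)}$ are positive for $j\ge1$, and $T_j>4/\epsilon^2$.

Each $T_j$ is almost surely finite, because the partial sums of $\tilde p$ are unbounded below and earlier forces have finite support. By nondegeneracy, for each of the countably many sequences of lengths, each overshoot is a nonzero linear function of $\tilde p$. So the overshoots at times $1,\dots,L$ are almost surely nonzero.

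Fix one such outcome. Put $k_j=T_j$ and $k=\max_{1\le j\le L}k_j$, and let $p^*=\tilde p^{1\dots k}$. At $(0,p^*)$, the homogeneous linear inequalities expressing $T_j=k_j$ for $1\le j\le L$ are strict. They therefore hold on an open cone in $\mathbb R^{2k}$ that contains $(0,p^*)$. On this cone, $q^{(L)}=U_1q+U_2\tilde p$ in the first $k$ coordinates, with $U_2$ invertible.

*Minorisation.* Let $\mathcal E(x)\le n$. Require $|q_i|\le1$ for $T(x)<i\le k$, and $|p_i|\le1$ for $k<i\le T(x)$. This has probability at least $e^{-Cn}$, and gives $\|q\|_k\le C\sqrt n$.

Put $\lambda=C'\sqrt n$, and let $\mathbb B_n$ be the unit ball about $\lambda U_2p^*$. For $y\in\mathbb B_n$, the momentum $\tilde p=U_2^{-1}(y-U_1q)$ lies within $C\sqrt n$ of $\lambda p^*$, where $C$ does not depend on $C'$. If the constant $C'$ is large enough, then $(q,\tilde p)$ lies in the cone, and the trajectory ends at $y$.

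For such a trajectory, $N_L=\max(k,T(x))$. On these coordinates, the initial and final positions and momenta have squared norm at most $Cn$. Thus the density of $y$, the weight $W(y)$ and the factor $e^{-\Delta}$ are each at least $e^{-Cn}$. Let $\mu_n$ be the law of the supported prefix of a uniform point of $\mathbb B_n$. ∎

*Proof of Thm. 3.* (a) The lower bound follows from Thm. 1(a) with $M=0$, and (7). The upper bound follows from Lem. 15, Lem. 7 and (7).

(b) For the rotating variant,
$$q^{(L)}=\zeta+\epsilon\sum_{l<L}c_l\sin((L-l)\epsilon)\,F(q^{(l)}),\qquad\zeta=q\cos(L\epsilon)+p\sin(L\epsilon).$$
Under $\gamma\otimes\gamma$, the sequence $\zeta$ has law $\gamma$. All the sines are positive, because $\tau<\pi$.

Let $A=\{T>n,\ o\ge1\}$ and $\beta=\frac\epsilon2\sin(L\epsilon)$. If $q\in A$, then $q_i^{(L)}\ge\zeta_i+\beta$ for all $i\le n$. So if a proposal from $A$ is accepted, then either the first $n$ coordinates of $\zeta$ have mean at most $-\beta/2$, or those of the output position have mean at least $\beta/2$.

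By Lem. 5(i) and the boundedness of $W$, each of these events has stationary probability at most $Ce^{-n\beta^2/8}$. Hence $Q(A)\le Ce^{-cn}$. Take $n=\lceil C\log m\rceil$ with $C$ large, and apply Lem. 6 and (7). ∎

### D.3. Proof of Theorem 4

Since $W>0$, we may work under $\gamma\otimes\gamma$. Let $G_k^j=\sum_{i\le k}q_i^{(j)}$ and $Y_k=\sum_{i\le k}p_i$. Then $T_j$ is the first $k$ with $G^j_k\le0$, and the overshoot at time $j$ is $o_j=-G^j_{T_j}$. By (1), the velocity of $G_k$ is
$$v_k^j:=\frac{G_k^{j+1}-G_k^j}\epsilon=Y_k+\epsilon\sum_{l\le j}c_l\,o_l\min(k,T_l).\tag{9}$$
It is nondecreasing in $j$.

Each $N_j$ is a stopping time for the sequence of pairs $(q_i,p_i)$. Let $\mathcal F_j$ be the corresponding stopped $\sigma$-algebra. Call $j\ge1$ a *record* if $T_j>N_{j-1}$. This event belongs to $\mathcal F_{j-1}$.

On this event, and given $\mathcal F_{j-1}$, the sequence $(G_k^j)_{k\ge N_{j-1}}$ is a centred Gaussian walk. It starts from the height $H_j=G^j_{N_{j-1}}>0$, and its steps have variance $\sigma_j^2=1+j^2\epsilon^2$. So Lem. 14 applies with $a=H_j/\sigma_j$. In particular, by induction, every $T_j$ is almost surely finite. By Lem. 5(ii), almost surely every $o_j>0$.

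**Step 1: $T_j\to\infty$ almost surely.** Suppose that $T_j=k$ for infinitely many $j$. The sequence $j\mapsto G_k^j$ is convex and is negative infinitely often, so it is nonincreasing. Along these $j$, the overshoots $o_j=-G_k^j$ are therefore bounded away from zero. Then (9) gives $v_k^j\to\infty$, a contradiction.

**Step 2: successive records square the length.** Fix an integer $n_0$, large in terms of $\epsilon$. By Step 1, there are infinitely many records $j$ with $N_{j-1}\ge n_0$. List them as $j_1<j_2<\cdots$. For $r\ge1$, put
$$n_r=N_{j_r-1},\qquad a_r=H_{j_r}/\sigma_{j_r},$$
so that $n_{r+1}=T_{j_r}$. Call $r$ *good* if
$$o_{j_r}\ge\frac{\sigma_{j_r}}{\log n_r}\qquad\text{and}\qquad n_{r+1}-n_r>\frac{a_r^2}{\log n_r}.$$
By Lem. 14, given $\mathcal F_{j_r-1}$, this fails with probability at most $C/\log n_r$.

Let $E$ be the event that $|Y_k|\le k^{3/4}$ for all $k\ge n_0$. Suppose that $E$ holds and $r$ is good. For $k\ge n_r$ we have $o_{j_r}\ge1/\log k$, so (9) gives
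$$v_k^j\ge\epsilon\,o_{j_r}k-k^{3/4}\ge\tfrac12\epsilon\,o_{j_r}k\qquad\text{for }n_r\le k\le n_{r+1}\text{ and }j\ge j_r.\tag{10}$$

Put $b=j_{r+1}-j_r\ge1$. Summing (10) over $j_r\le j<j_{r+1}$ at $k=n_{r+1}$ gives
$$H_{j_{r+1}}\ge o_{j_r}\big(\tfrac12b\epsilon^2n_{r+1}-1\big)\ge\tfrac14\,o_{j_r}b\epsilon^2n_{r+1}.$$
Also $\sigma_{j_{r+1}}\le(j_{r+1}/j_r)\,\sigma_{j_r}\le2b\,\sigma_{j_r}$. Hence $a_{r+1}\ge\epsilon^2n_{r+1}/(8\log n_{r+1})$. If $r+1$ is good too, then
$$n_{r+2}\ge\frac{n_{r+1}^2}{(\log n_{r+1})^4}\ge n_{r+1}^{3/2}.\tag{11}$$

Consequently, on $E$, if $1,\dots,r-1$ are all good then $\log n_r\ge(3/2)^{r-2}\log n_0$. This last inequality defines an event in $\mathcal F_{j_r-1}$. Considering the first $r$ that is not good, we obtain
$$\Pr(E\text{ holds and some }r\text{ is not good})\le\sum_{r\ge1}\frac C{(3/2)^{r-2}\log n_0}\le\frac{C'}{\log n_0}.$$
Moreover, $\Pr(E)\to1$ as $n_0\to\infty$. So almost surely there is an $n_0$ for which $E$ holds and every $r$ is good. Fix such an $n_0$.

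**Step 3: every late step is a record.** By Step 1, if $r$ is large then $T_l\ge n_1$ for all $l\ge j_r$. Take such an $r$, and let $j=j_r$. We check that $G_k^{j+1}>0$ for all $k\le T_j$.

- For $k<n_1$, this holds because $T_{j+1}\ge n_1$.
- For $n_1\le k<T_j$, we have $G_k^j>0$. Also $v_k^j>0$, by (10) applied to some index $r'\le r$.
- For $k=T_j$, (10) gives $G_k^{j+1}\ge o_j(\frac12\epsilon^2k-1)>0$.

Thus $j+1$ is a record. It follows that all large $j$ are records, and $N_j=T_j$ for these $j$.

Put $z_j=2^{-j}\log N_j$. By (11), for large $j$,
$$z_{j+1}\ge z_j\Big(1-\frac{2\log\log N_j}{\log N_j}\Big).$$
By (11) again, $\log N_j$ grows at least geometrically, so the subtracted terms are summable. Hence $\liminf_jz_j>0$.

**Step 4: the upper bound.** By Lem. 14 and the Borel–Cantelli lemma, almost surely all large records $j$ satisfy
$$o_j\le j\sigma_j\qquad\text{and}\qquad N_j-N_{j-1}\le j^4(1+H_j)^2.$$
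Write $n=N_{j-1}$. By (1) and the law of large numbers, for large $j$,
$$H_j\le|G_n^0|+j\epsilon|Y_n|+\epsilon^2jn\sum_{l<j}o_l\le j^5n .$$
So $N_j\le j^{15}N_{j-1}^2$ for large $j$. That is,
$$z_j\le z_{j-1}+15\cdot2^{-j}\log j .$$
The added terms are summable and $z_j\ge0$, so $z_j$ converges to a finite limit. By Step 3, this limit is positive. ∎
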